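\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\title{What Is a Degraded Gradient Worth?\\
\large Minimax Exponents for Every Fault Schedule on Quadratics,\\
and for Persistent Outages on Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fault-tolerant optimizers such as MeCeFO keep training through hardware failures by accepting inexact gradients, so gradient precision rises and falls during a run. We determine what such a run is worth in noiseless convex optimization, for deterministic algorithms in high dimension. Suppose the $t$-th of $T$ gradients has relative error at most $\sin\theta_t$, where the angles are known and bounded away from $\pi/2$. Define $W$ recursively: cut the schedule at its most precise steps, of angle $\theta$, and combine the values of the pieces in the $\ell_p$ norm with $p=\pi/(\pi-\theta)$, an empty piece having value $1$. We prove that for every such schedule the minimax error on $L$-smooth convex quadratics, from initial distance $R$, is $LR^2/W^2$ up to a factor $T^{o(1)}$. If outages are separated by exact steps and each applies a fixed unknown linear distortion to the gradient, the same formula holds for all smooth convex functions up to logarithmic factors, and an online algorithm attains it. In both settings, when an evenly spaced fraction $q$ of the steps is exact and the others have angle $\theta$, the optimal slowdown is $q^{-\theta/\pi}$ up to logarithmic factors. Waiting for exact steps costs $1/q$.
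\end{abstract}

\section{Introduction}

A large training cluster is often partly broken. Systems such as Bamboo \cite{bamboo} and Oobleck \cite{oobleck} spend extra resources to keep every gradient exact. MeCeFO \cite{mecefo} lets a neighbor of the failed node run a cheaper, inexact backward pass until the node returns. This preserves most of the throughput and gives up precision.

The analysis in \cite{mecefo} does not show what the lost precision costs. It uses one relative error bound for the whole run, and it studies the nonconvex stationarity rate, in which that bound affects only constants. For convex losses the effect is larger. Vasin and Gasnikov \cite{vg} showed that a constant relative error $\sin\theta$ limits gradient methods to the rate $T^{-2(1-\theta/\pi)}$, whereas exact gradients give $T^{-2}$. Faults, however, do not produce a constant error. Nodes fail and recover, and several failures can overlap, so the optimizer faces a whole \emph{schedule} of precisions. This leads to the following question:
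\begin{center}
\emph{Given the precision of every gradient in a run, how many fault-free iterations is the run worth?}
\end{center}

We answer it with a formula. A step of angle $\theta$ joins the work before it and the work after it by an $\ell_p$ sum with $p=\pi/(\pi-\theta)$, and the most precise steps are joined last. Across an exact step, progress adds. Across a very imprecise step, it adds only in squares. We call the resulting number $W$ the effective iteration count. Our contributions, for noiseless gradients with angles bounded away from $\pi/2$, are as follows.
\begin{itemize}
\item For every schedule, we prove that no deterministic algorithm beats $LR^2/W^2$ in high dimension by more than a factor $T^{o(1)}$. This holds on quadratics, with exact loss values, and with linear distortions (Theorem~\ref{thm:lower}).
\item For every schedule known in advance, we attain this bound on quadratics, up to $T^{o(1)}$, against adversarial errors (Theorem~\ref{thm:quad}). The main ingredient passes the precision of a few good gradients on to long steps computed from poor ones.
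\item For outages that are separated by exact steps and each apply a fixed linear distortion, we attain the bound on all smooth convex functions, up to logarithms. The algorithm needs neither the outage lengths nor the distortions (Theorem~\ref{thm:convex}).
\end{itemize}
In both settings these results give the exchange rate between exact and degraded computation. With the best placement, $N\ge1$ exact steps among $T$ are worth about $N^{\theta/\pi}T^{1-\theta/\pi}$ fault-free iterations.

\section{Preliminaries and related works}

\noindent\textbf{Oracle model.} An algorithm starts from $x_0\in\R^d$. At step $t=1,\dots,T$ it chooses a point $x_t$ and receives an approximation $g_t$ of $\nabla f(x_t)$. It then outputs a point $\hat x$. All choices are deterministic functions of the earlier answers.

\medskip\noindent\textbf{Inexact fault tolerance.} Qiao et al.\ \cite{qiao} bound the iteration cost of perturbing the optimizer's state. Kong et al.\ \cite{kong} give sufficient conditions for SGD to converge under frequent or intermittent perturbations of the forward and backward passes. Ciosek et al.\ \cite{ciosek} remove the bias of cheap gradients with a few exact ones. Our aim is different: we seek the best rate that a given schedule allows.

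\medskip\noindent\textbf{Relative gradient error.} This error model goes back to Polyak \cite{polyak}. For condition number $\kappa$, Kornilov et al.\ \cite{kornilov} retain acceleration when the relative error $\alpha$ is $O(\kappa^{-1/2})$. For $\alpha$ bounded away from one, Tyurin et al.\ \cite{tyurin} report the complexity $O(1+\sqrt{LR^2/\epsilon}+\alpha^2LR^2/\epsilon)$ for accuracy $\epsilon$. The closest work is \cite{vg}, whose lower bound has exponent $\pi/(2(\pi-\arcsin\alpha))$ for constant $\alpha$. That exponent is theirs. Our subject is precision that varies in time. Upper bounds for varying errors are known for particular methods, including accelerated methods with absolute errors \cite{dgn,schmidt} and inexact Krylov methods \cite{simoncini}. We know of no earlier minimax characterization for general schedules of relative errors.

\medskip\noindent\textbf{Borrowed tools.} Our lower bound uses the chain quadratic and resisting oracle of \cite{ny,nesterov}, an angle estimate of Helson--Szeg\H{o} type \cite{hs}, and the distance formula of \cite{arveson,parrott}. Our algorithms use proximal steps with relative error \cite{ms}, error feedback \cite{seide}, and a discrete form of Bode's constant-phase filter \cite{bode}. Appendix~\ref{app:convex} uses the weighted off-by-one inequality of \cite{lrp}. Iterated $\ell_p$ sums with varying exponents also occur in Banach space theory \cite{talponen}.

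\section{Method}

\subsection{Overview}

A \emph{schedule} is a finite sequence $\Theta=(\theta_1,\dots,\theta_T)$ in $[0,\pi/2)$. Step $t$ has relative error at most $\sin\theta_t$.

\begin{definition}[Effective iteration count]\label{def:W}
The empty schedule has $W=1$ and height $0$. Otherwise let $\theta=\min_t\theta_t$, and call the steps of angle $\theta$ the \emph{root steps}. Deleting them leaves consecutive, possibly empty blocks $\Theta_0,\dots,\Theta_n$. Set
\begin{equation}\label{eq:W}
W(\Theta)=\Big(\sum_{i=0}^nW(\Theta_i)^p\Big)^{1/p},\qquad p=\frac{\pi}{\pi-\theta}.
\end{equation}
The height of $\Theta$ is one plus the largest height of its blocks.
\end{definition}

Since $1\le p\le2$, we have $\sqrt{T+1}\le W\le T+1$. The height is at most the number of distinct angles. Algorithm~\ref{alg:nested} follows the recursion \eqref{eq:W} and turns each block into one approximate proximal step of size about $W^2/L$.

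\begin{definition}[Proximal step]
An \emph{$(h,\delta,\Lambda)$-step} is a procedure that, given any center $y$, returns $(x,g)$ such that
\begin{equation}\label{eq:step}
\|g-\nabla f(x)\|^2+\Lambda\|r\|^2\le(1-\delta)\|g\|^2,\qquad r:=g-(y-x)/h.
\end{equation}
We call $h$ its size and $r$ its mismatch.
\end{definition}

Three techniques improve $\Lambda$, $\delta$ and $h$ in turn.

\subsection{Key technique I: mismatch feedback}
Call a step at $y$ and observe its mismatch $r_1$. Call it again at $y-hr_1$, and average the two outputs. On quadratics this nearly doubles $\Lambda$ and loses nothing in $\delta$. Avoiding a loss matters, because $\delta$ determines an exponent.

\subsection{Key technique II: precision upgrade}
Call a step, query a more precise gradient at its output $x$, and mix a small multiple of that gradient into $g$. This improves $\delta$ and creates a mismatch, which technique I then controls. After polylogarithmically many operations, the long step has almost the precision of the better gradient.

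\subsection{Key technique III: fractional momentum}
For $0<\rho<1$ and $1<\beta<2$, define $b_j\ge0$ by
\begin{equation}\label{eq:b}
(1-\rho z)^{-\beta}=\sum_{j\ge0}b_jz^j.
\end{equation}
We weight the gradient from $j$ steps ago by $b_j$. The phase of this filter is less than $\beta\pi/2$ in absolute value. It therefore tolerates an error angle $\theta$ when $\beta\pi/2+\theta<\pi$, that is, when $\beta<2/p$. It combines $n$ steps of size $h$ into one step of size about $n^{2/p}h$.

\begin{algorithm}[ht]
\caption{One proximal step from a nonempty block (parameters in Appendix~\ref{app:quad})}
\label{alg:nested}
\begin{algorithmic}[1]
\STATE Split the block at its root steps. Rank the values of the sub-blocks as $W_{(1)}\ge W_{(2)}\ge\cdots$.
\STATE Choose $N$ to maximize $N^{1/p}W_{(N)}$, and keep the $N$ best sub-blocks in their time order.
\STATE A kept sub-block supplies a step by recursion. If it is empty, use a gradient step at a root step instead.
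\IF{$N$ is below a polylogarithmic threshold}
\STATE Return the step of the best sub-block.
\ELSE
\STATE Use techniques I and II, with the root gradients, to build steps of nearly root precision.
\STATE Combine these steps by technique III and return a weighted average of their outputs.
\ENDIF
\end{algorithmic}
\end{algorithm}

For a general convex loss, averaging points does not average their gradients. Algorithm~\ref{alg:online} avoids that operation. During an outage it runs
\begin{equation}\label{eq:run}
x_t=y-\eta\sum_{j=1}^tb_jg_{t-j},\qquad t=0,\dots,m,
\end{equation}
where the indices are local to the run. Only exact gradients enter its long-term momentum.

\begin{algorithm}[ht]
\caption{Online method for persistent outages (parameters in Lemma~\ref{lem:run})}
\label{alg:online}
\begin{algorithmic}[1]
\STATE Set $\bar x=z=x_0$ and $S=1/L$.
\FOR{each outage, including the empty ones}
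\STATE For $\lambda>0$, let $a(\lambda)>0$ solve $a^2=\lambda(S+a)$, and put $y(\lambda)=(S\bar x+a(\lambda)z)/(S+a(\lambda))$.
\STATE While the outage lasts, run \eqref{eq:run} from $y(\lambda_m)$ for $m=m_0,2m_0,4m_0,\dots$.
\STATE If a run finished, take the last one: let $x$ be its output, $\lambda=\lambda_m$ and $x^+=x$.
\STATE Otherwise let $\lambda=1/L$ and $x=y(\lambda)$.
\STATE At the next exact step, query $v=\nabla f(x)$. If no run finished, set $x^+=x-v/L$.
\STATE Set $(\bar x,z,S)\gets(x^+,\ z-a(\lambda)v,\ S+a(\lambda))$.
\ENDFOR
\STATE When time ends, output the result of the last finished run of the current outage, or $\bar x$ if there is none.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

\begin{assumption}[Convexity and smoothness]\label{asp:f}
The function $f:\R^d\to\R$ is convex and $L$-smooth. It has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$. We write $f^\star=f(x^\star)$.
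\end{assumption}

\begin{assumption}[Scheduled gradient error]\label{asp:err}
For a fixed $\bar\theta<\pi/2$ and every $t$,
\[
\|g_t-\nabla f(x_t)\|\le\sin\theta_t\,\|\nabla f(x_t)\|,\qquad 0\le\theta_t\le\bar\theta.
\]
\end{assumption}

\begin{assumption}[Persistent outages]\label{asp:pers}
The exact steps ($\theta_t=0$) divide the schedule into possibly empty \emph{outages}. Outage $i$ has length $m_i$ and a single angle $\theta^{(i)}$. Throughout it, $g_t=M_i\nabla f(x_t)$ for a fixed unknown matrix with $\|M_i-I\|\le\sin\theta^{(i)}$.
\end{assumption}

\noindent\textbf{Remark.} Assumption~\ref{asp:err} is the noiseless, time-varying form of Assumption~3 in \cite{mecefo}, with $\delta=\cos^2\theta_t$. Its errors may be chosen adaptively by an adversary. Assumption~\ref{asp:pers} idealizes a fallback that stays in place until the repair. The matrices need not be symmetric or commute with any Hessian. Under this assumption,
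\begin{equation}\label{eq:Wout}
W=\sum_i(1+m_i)^{1-\theta^{(i)}/\pi},
\end{equation}
and the height is at most $2$.

\medskip
Throughout, $T\ge16$, and $C$ denotes a constant that depends only on $\bar\theta$ and may change from line to line. For a schedule of height $k$, put
\[
\Gamma=\exp\Big(C\min\big\{k\log\log T,\ \sqrt{\log T\log\log T}\big\}\Big).
\]
Thus $\Gamma=T^{o(1)}$ uniformly over schedules, and $\Gamma$ is polylogarithmic for bounded height.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a schedule in $[0,\bar\theta]^T$, a dimension $d\ge2T+2$, and a deterministic algorithm. The algorithm may know the schedule and receive the exact values $f(x_t)$. There are a quadratic $f$ satisfying Assumption~\ref{asp:f} and matrices $M_\theta$ with $\|M_\theta-I\|\le\sin\theta$ such that the answers $g_t=M_{\theta_t}\nabla f(x_t)$ force
\[
f(\hat x)-f^\star\ \ge\ \tfrac12\big(f(x_0)-f^\star\big)\ \ge\ \frac{LR^2}{\Gamma W^2}.
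\]
The Hessian of $f$ has condition number at most $\Gamma W^2$. (Proof in Appendix~\ref{app:lower}.)
\end{theorem}

\begin{theorem}[Every schedule, quadratic losses]\label{thm:quad}
Let Assumptions~\ref{asp:f} and \ref{asp:err} hold, let $f$ be quadratic, and let the schedule be known in advance. Algorithm~\ref{alg:nested}, applied at $x_0$ after the rounding in Appendix~\ref{app:lower}, satisfies
\[
f(\hat x)-f^\star\le\Gamma\,\frac{LR^2}{W^2}.
\]
(Proof in Appendix~\ref{app:quad}.)
\end{theorem}

\begin{theorem}[Persistent outages, all smooth convex losses]\label{thm:convex}
Let Assumptions~\ref{asp:f}--\ref{asp:pers} hold, and let $\theta_t$ be announced just before step $t$. Algorithm~\ref{alg:online} satisfies
\[
f(\hat x)-f^\star\le C\log^3\!\big(2+\max_im_i\big)\,\frac{LR^2}{W^2}.
\]
(Proof in Appendix~\ref{app:convex}.)
\end{theorem}

On the schedules of Assumption~\ref{asp:pers}, the instance in Theorem~\ref{thm:lower} satisfies that assumption. Hence Theorem~\ref{thm:lower} matches both upper bounds. On quadratics of condition number at most $\kappa$, we may take $LR^2\le2\kappa(f(x_0)-f^\star)$. So Theorems~\ref{thm:lower} and \ref{thm:quad} also show that the threshold for reducing the gap by a factor of four is $W=\sqrt\kappa$, up to a factor $\Gamma$.

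\begin{corollary}[Exact versus degraded gradients]\label{cor:trade}
Consider fixed schedules with $N$ exact steps and $T-N$ steps of angle $\theta\in(0,\bar\theta]$. In the setting of Theorem~\ref{thm:quad} or Theorem~\ref{thm:convex}, with $d\ge2T+2$, the minimax error for the best placement of the exact steps is
\[
\frac{LR^2}{(N+1)^{2\theta/\pi}\,T^{2-2\theta/\pi}}
\]
up to a factor $(\log T)^C$. Even spacing attains it.
\end{corollary}

\begin{proof}
The $N+1$ numbers $1+m_i$ sum to $T+1$. By concavity, \eqref{eq:Wout} is at most $(N+1)^{\theta/\pi}(T+1)^{1-\theta/\pi}$. Even spacing gives at least half of this value.
\end{proof}

\section{Rates under different failure scenarios}

Table~\ref{tab:ex} evaluates \eqref{eq:W} on five schedules. The comparisons below ignore logarithmic factors.

\begin{table}[ht]
\centering
\caption{Effective iteration counts for $T+1=nm$. Unspecified steps have angle $\theta$.}
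\label{tab:ex}
\begin{tabular}{ll}
\toprule
Scenario & $W$\\
\midrule
Every step is exact & $nm$\\
No step is exact & $(nm)^{1-\theta/\pi}$\\
Every $m$-th step is exact & $n\,m^{1-\theta/\pi}$\\
The first $n-1$ steps are exact & $n-1+(nm-n+1)^{1-\theta/\pi}$\\
Every $m$-th step has angle $\theta'<\theta$ & $n^{1-\theta'/\pi}\,m^{1-\theta/\pi}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Continuing versus waiting.} In the third row a fraction $q\approx1/m$ of the steps is exact. Discarding the degraded steps slows optimization by $1/q$. Using them optimally slows it by $q^{-\theta/\pi}$, which is less than $q^{-1/2}$. The squared relative errors reported in \cite{mecefo} stay below $0.6$, which corresponds to $\theta/\pi<0.283$.

\medskip\noindent\textbf{Timing of the faults.} The third and fourth rows have the same number of exact steps. For large $n$, their values of $W$ differ by a factor of about $m^{1-\theta/\pi}$. The experiments in \cite{mecefo} suggest that the proportion of healthy nodes is what mainly matters. In the worst-case convex setting, the proportion of healthy time does not determine the rate.

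\section{Conclusions and limitations}

The nested $\ell_p$ sum $W$ gives the minimax exponent for every fault schedule on quadratics, and for persistent outages on all smooth convex functions.

We do not determine the rate for nonquadratic losses with arbitrary errors. There we prove only the lower bound. We also do not treat sampling noise, nonconvex losses, or randomized algorithms. Theorem~\ref{thm:quad} needs the schedule in advance, and its logarithmic factors are large and worsen as $\bar\theta\to\pi/2$. Finally, the error from a skipped attention block depends on the current weights, so Assumption~\ref{asp:pers} is only a model of it. We make no empirical claim about language model training.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We begin with a reduction that is also used for Theorem~\ref{thm:quad}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\Theta'$ be a schedule obtained from $\Theta$ by a nondecreasing map that moves each angle by at most $\zeta$. Then the height does not increase, and $W(\Theta)$ and $W(\Theta')$ differ by a factor of at most $(T+1)^{\zeta/\pi}$.
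\end{lemma}

\begin{proof}
The root steps of $\Theta$ remain minimal in $\Theta'$. A block that acquires further minimal steps splits with the same new exponent $p'$. Therefore $W(\Theta')=\|(W(\Theta_i'))_i\|_{p'}$, and the claim on heights follows by induction.

Let $n_i$ be one plus the length of $\Theta_i$, so that $\sum_in_i=T+1$, and put $\epsilon=\zeta/\pi$. Since $1/p\le1/p'+\epsilon$, induction and H\"older's inequality give
\[
W(\Theta)\le\big\|(W(\Theta_i')n_i^\epsilon)_i\big\|_p\le W(\Theta')(T+1)^\epsilon .
\]
The reverse inequality is proved in the same way.
\end{proof}

Let $k_0=\lceil\sqrt{\log T/\log\log T}\rceil$. If the height exceeds $k_0$, round the angles to multiples of $\bar\theta/k_0$, downward for Theorem~\ref{thm:lower} and upward for Theorem~\ref{thm:quad}. The height becomes at most $k_0+1$, and $W$ changes by a factor of at most $(T+1)^{1/k_0}$. It therefore suffices to prove both theorems for $k\le k_0+1$ with $\Gamma=(\log T)^{Ck}$.

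For $0\le s\le\bar\theta/\pi$ and a real, compactly supported step function $u$ on $\R$, define
\[
N_s(u)^2=\frac1{2\pi}\int|\xi|^{2s}|\hat u(\xi)|^2\,d\xi,\qquad \hat u(\xi)=\int u(x)e^{-\mathrm i\xi x}dx .
\]
This is finite because $s<1/2$.

\begin{lemma}[Fractional norm]\label{lem:frac}
The following estimates hold.
\begin{enumerate}
\item[(a)] For every $c\in\R$, $N_s(u\one_{(-\infty,c)})\le N_s(u)/\cos(\pi s)$.
\item[(b)] The mean $\bar u$ of $u$ on an interval of length $\ell$ satisfies $\ell^{1/2-s}|\bar u|\le CN_s(u)$.
\item[(c)] Let $J_0,\dots,J_n$ be consecutive intervals whose lengths satisfy $1/2\le\ell_i/\ell_{i-1}\le2$. The means $\bar u_i$ on $J_i$ satisfy $\sum_{i\ge1}\ell_i^{1-2s}|\bar u_i-\bar u_{i-1}|^2\le6N_s(u)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $c=0$, and let $u_-$ and $u_+$ be the parts of $u$ on the two half-lines. Put $B(u,v)=\frac1{2\pi}\int(\mathrm i\xi)^{2s}\hat u\,\overline{\hat v}\,d\xi$. For real functions, $B(v,v)=\cos(\pi s)N_s(v)^2$ and $|B(u,v)|\le N_s(u)N_s(v)$. As a function of $z=\mathrm i\xi$, the product $\hat u_+\overline{\hat u_-}$ extends analytically to $\operatorname{Re}z\ge0$, where it is $O(|z|^{-2})$. Since $2s<1$, closing the contour gives $B(u_+,u_-)=0$. Hence
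\[
\cos(\pi s)N_s(u_-)^2=B(u,u_-)\le N_s(u)N_s(u_-).
\]

(b) The Fourier transform of the indicator of the interval is bounded by $\min\{\ell,2/|\xi|\}$. Parseval's identity and the Cauchy--Schwarz inequality give $\ell|\bar u|\le C\ell^{1/2+s}N_s(u)$.

(c) For $u\in H^1(\R)$, the Cauchy--Schwarz inequality gives
\[
\sum_i\ell_i|\bar u_i-\bar u_{i-1}|^2\le6\|u\|_{L^2}^2,\qquad
\sum_i\ell_i^{-1}|\bar u_i-\bar u_{i-1}|^2\le6\|u'\|_{L^2}^2 .
\]
The Stein--Weiss theorem \cite{sw} states that a common norm bound for a linear map between two pairs of weighted $L^2$ spaces also holds for the weighted geometric means of the weights. Apply it to $\hat u\mapsto(\bar u_i-\bar u_{i-1})_i$, with weight pairs $(1,\ell_i)$ and $(\xi^2,\ell_i^{-1})$ and exponents $1-s$ and $s$. The result extends to step functions by truncating high frequencies.
\end{proof}

For $a=(a_0,\dots,a_T)$ and $1\le t\le T$, write $P_ta=(a_0,\dots,a_{t-1},0,\dots,0)$ and $\Delta_ta=a_t-a_{t-1}$. Thus step $t$ is the cut between coordinates $t-1$ and $t$. The next lemma builds the geometry of the hard instance.

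\begin{lemma}[Nested norm]\label{lem:nested}
Let $k\ge1$ and $0<\epsilon\le1/(2k)$, and put $G=C/\epsilon^2$. For every schedule in $[0,\bar\theta]^T$ of height at most $j\le k$, of any length $T\ge0$, there are an inner-product norm on $\R^{T+1}$ and weights $\omega_t>0$ such that:
\begin{enumerate}
\item[(i)] $1/C_0\le\|\one\|\le C_0$, where $C_0$ depends only on $\bar\theta$;
\item[(ii)] $\|P_t\|\le(1+\epsilon)^j/\cos\theta_t$ for all $t$, and $\|P_t\|\le1/\cos\theta_t$ for root steps;
\item[(iii)] $\sum_t(\Delta_ta)^2/\omega_t\le\|a\|^2$ for all $a$, and $\sum_t\omega_t\le G^jW^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. For the empty schedule take $\|a\|=|a_0|$. Otherwise let $\theta$ be the root angle, and put $s=\theta/\pi$, so that $p=1/(1-s)$. The root steps divide the coordinates into groups $I_0,\dots,I_n$. Let $\|\cdot\|_i$ be the norm given by induction on $I_i$. Write $W_i=W(\Theta_i)$ and $V_i=G^{j-1}W_i^2$.

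\emph{Construction.} Divide $[0,1]$ into consecutive intervals $J_i$ with lengths $\ell_i$ proportional to $\sum_l2^{-|i-l|}W_l^p$. Adjacent lengths differ by a factor of at most $2$, and $\ell_i\ge W_i^p/(3W^p)$. Divide $J_i$ into $|I_i|$ equal parts. Given $a$, let $u$ take the values $a_0,\dots,a_T$ on these parts, in order, and vanish outside $[0,1]$. Let $\bar u_i$ be its mean on $J_i$, and let $a^{(i)}=a|_{I_i}-\bar u_i\one$. For $\eta\in(0,1]$ to be chosen, define
\begin{equation}\label{eq:norm}
\|a\|^2=N_s(u)^2+\sum_iE_i,\qquad E_i=\eta\,\ell_i^{1-2s}\|a^{(i)}\|_i^2 .
\end{equation}

\emph{Property (i).} We have $\|\one\|=N_s(\one_{[0,1]})$. This is positive and continuous in $s\in[0,\bar\theta/\pi]$.

\emph{Property (ii).} Truncation at a root step keeps or deletes each $E_i$, so Lemma~\ref{lem:frac}(a) gives the bound. Now let $t$ lie inside block $i$, and put $K=(1+\epsilon)^{j-1}/\cos\theta_t$. Then $1/\cos\theta\le K\le C$. Let $\tilde u_i$ be the mean of the truncated function on $J_i$. We have
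\[
(P_ta)^{(i)}=P_ta^{(i)}+\big(\bar u_iP_t\one-\tilde u_i\one\big).
\]
The first term has $\|\cdot\|_i$-norm at most $K\|a^{(i)}\|_i$. By induction and Lemma~\ref{lem:frac}(a,b), the second has norm at most $C\ell_i^{s-1/2}N_s(u)$. Every other $E_l$ is kept or deleted, and $N_s(u)$ grows by a factor of at most $K$. The triangle inequality gives $\|P_ta\|\le(K+C\sqrt\eta)\|a\|$. Choose $\eta=(\epsilon/C)^2$.

\emph{Property (iii).} Put $\mu_i=V_i/(\eta\ell_i^{1-2s})$. For steps inside block $i$, divide the old weights by $\eta\ell_i^{1-2s}$. The new weights sum to at most $\mu_i$, and these steps contribute at most $E_i$ to $\sum_t(\Delta_ta)^2/\omega_t$. By the Cauchy--Schwarz inequality, every entry of $a|_{I_i}$ is then within $\sqrt{\mu_iE_i}$ of $\bar u_i$. For the root step $t$ between $I_{i-1}$ and $I_i$, using $\ell_i^{2s-1}\le\mu_i$, we get
\[
(\Delta_ta)^2\le(2\mu_i+\mu_{i-1})\big(\ell_i^{1-2s}|\bar u_i-\bar u_{i-1}|^2+E_i+E_{i-1}\big).
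\]
Give this step the weight $2\mu_i+\mu_{i-1}$. Lemma~\ref{lem:frac}(c) now yields $\sum_t(\Delta_ta)^2/\omega_t\le7\|a\|^2$, with total weight at most $4\sum_i\mu_i$. Multiply all weights by $7$. Since $2-p(1-2s)=p$, their sum is at most
\[
28\sum_i\mu_i\le\frac{84G^{j-1}}\eta\,W^{p(1-2s)}\sum_iW_i^{p}=\frac{84G^{j-1}}\eta\,W^2 .
\]
Taking $G=84/\eta$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta=1/\log T$. Apply Lemma~\ref{lem:nested} to the angles $\theta_t'=\max\{\theta_t-\zeta,0\}$ with $\epsilon=\zeta^2/(4k)$. If $\theta_t'=0$, then $t$ is a root step. Otherwise $\cos\theta_t\le\cos\theta_t'\cos\zeta$, while $(1+\epsilon)^k\le1/\cos\zeta$. In both cases
\begin{equation}\label{eq:cut}
\|P_t\|\le1/\cos\theta_t .
\end{equation}
By Lemma~\ref{lem:round}, the weights sum to at most $V:=(\log T)^{Ck}W^2$. Let $\mathcal H$ denote $\R^{T+1}$ with this inner product.

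\emph{The objective.} Every $a$ can be written as $a=a_0\one+\sum_t(\Delta_ta)(\one-P_t\one)$, and the vectors $\one-P_t\one$ have norm at most $C$. Also $\sum_t|\Delta_ta|\le\sqrt V\|a\|$. Hence $a_0^2\le\omega_0\|a\|^2$ for some $\omega_0=CV\ge V$. Define
\[
\phi(a)=\frac{(a_0-1)^2}{2\omega_0}+\sum_{t=1}^T\frac{(\Delta_ta)^2}{2\omega_t}.
\]
Its Hessian form is at most $2\|a\|^2$. By the same expansion and the Cauchy--Schwarz inequality, the Hessian form is at least $\|a\|^2/(CV)$. The minimizer is $\one$, with value $0$. If $a_T=0$, then $(a_0-1)+\sum_t\Delta_ta=-1$, so
\begin{equation}\label{eq:gap}
\phi(a)\ge\frac1{2(\omega_0+V)}\ge\frac1{4\omega_0}=\frac{\phi(0)}2 .
\end{equation}

\emph{The distortions.} Let $\mathcal V_t$ be the range of $P_t$, with $\mathcal V_0=\{0\}$. Let $\Pi_t$ be the orthogonal projection of $\mathcal H$ onto $\mathcal V_t$, and let $\mathcal U_t=(\ker P_t)^\perp$. If $a\in\mathcal V_{t-1}$, the partial derivatives of $\phi$ in coordinates $t,\dots,T$ vanish, so $\nabla\phi(a)\in\mathcal U_t$. For $v\in\mathcal U_t$, \eqref{eq:cut} gives
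\[
\|v\|^2=\ip{v}{P_tv}=\ip{\Pi_tv}{P_tv}\le\|\Pi_tv\|\,\|v\|/\cos\theta_t .
\]
Therefore $\|(I-\Pi_t)v\|\le\sin\theta_t\|v\|$.

We use the distance formula for block triangular matrices \cite{arveson,parrott}. For finite increasing chains of subspaces $(\mathcal U_t)$ and $(\mathcal V_t)$, it states that
\[
\min\{\|I-M\|:M\mathcal U_t\subseteq\mathcal V_t\text{ for all }t\}=\max_t\|(I-\Pi_t)|_{\mathcal U_t}\| .
\]
Apply it to the indices with $\theta_t=\theta$. We obtain $M'_\theta$ with $\|M'_\theta-I\|\le\sin\theta$ such that $a\in\mathcal V_{t-1}$ implies $M'_{\theta_t}\nabla\phi(a)\in\mathcal V_t$.

\emph{The resisting oracle.} Translate so that $x_0=0$. For an isometry $O:\mathcal H\to\R^d$, put
\[
f(x)=\phi(O^*x)+\|(I-OO^*)x\|^2,\qquad M_\theta=OM'_\theta O^*+I-OO^* .
\]
Fix an orthonormal basis $v_0,\dots,v_T$ of $\mathcal H$ whose first $t$ vectors span $\mathcal V_t$. After query $x_t$, choose the unit vector $Ov_{t-1}$ orthogonal to all earlier columns and to $x_1,\dots,x_t$. At the end, choose $Ov_T$ in the same way and also orthogonal to $\hat x$. This is possible because $d\ge2T+2$.

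Then $O^*x_t\in\mathcal V_{t-1}$. Both $f(x_t)$ and $M_{\theta_t}\nabla f(x_t)$ depend only on the columns already chosen, so all answers are consistent with the final $O$. Finally $O^*\hat x\in\mathcal V_T$, so \eqref{eq:gap} applies. The rescaled function $\frac{LR^2}{2C_0^2}f(C_0x/R)$ gives the theorem for general $L$ and $R$.
\end{proof}

\section{Proof of Theorem \ref{thm:quad}}\label{app:quad}

Here $f$ is quadratic with Hessian $0\preceq A\preceq LI$. Put
\[
\bar\alpha=\frac{1+\sin\bar\theta}2,\qquad \delta_0=1-\bar\alpha^2,\qquad c_0=\bar\alpha-\sin\bar\theta,\qquad \zeta=\frac{c_0}{3\log T}.
\]
We call an $(h,\delta_0,4)$-step \emph{basic}. Define $Q(g,v)=2\ip gv-\|v\|^2=\|g\|^2-\|g-v\|^2$. Then \eqref{eq:step} reads
\begin{equation}\label{eq:Q}
Q(g,\nabla f(x))\ge\delta\|g\|^2+\Lambda\|r\|^2 .
\end{equation}
We divide every oracle answer of angle $\theta$ by $\cos^2\theta$. Expanding Assumption~\ref{asp:err} shows that the rescaled answer $g$ at $x$ satisfies
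\begin{equation}\label{eq:oracle}
Q(g,\nabla f(x))\ge\cos^2\theta\,\|g\|^2,\quad\text{that is,}\quad\|g-\nabla f(x)\|\le\sin\theta\,\|g\| .
\end{equation}
One query gives a basic step of any size $h\le c_0/L$. Indeed, query $g$ at $y$ and put $x=y-hg$. Then $r=0$ and $\|g-\nabla f(x)\|\le(\sin\bar\theta+hL)\|g\|\le\bar\alpha\|g\|$.

In the lemmas below, different calls may use different procedures with the same parameters.

\begin{lemma}[Mismatch feedback]\label{lem:fb}
If $\Lambda\ge4$, two calls of an $(h,\delta,\Lambda)$-step give an $(h,\delta,2\Lambda-2)$-step.
\end{lemma}

\begin{proof}
Let the calls at $y$ and $y-hr_1$ return $(x_1,g_1)$ and $(x_2,g_2)$, with mismatches $r_1,r_2$ and true gradients $v_1,v_2$. Let $x,g,v$ be the averages and $x',g',v'$ the half-differences. Since $f$ is quadratic, $v=\nabla f(x)$. The mismatch of $(x,g)$ at $y$ is $r=r_2/2$, and $g'+x'/h=r_1-r$. Since $\ip{x'}{v'}\ge0$,
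\[
Q(g',v')\le2\ip{r_1-r}{v'}-\|v'\|^2\le\|r_1-r\|^2\le2\|r_1\|^2+2\|r\|^2 .
\]
The function $Q$ is a quadratic form in the pair $(g,v)$. Therefore
\begin{align*}
Q(g,v)&=\tfrac12Q(g_1,v_1)+\tfrac12Q(g_2,v_2)-Q(g',v')\\
&\ge\delta\|g\|^2+(\Lambda/2-2)\|r_1\|^2+(2\Lambda-2)\|r\|^2. \qedhere
\end{align*}
\end{proof}

\begin{lemma}[Precision upgrade]\label{lem:up}
Let $\theta\le\bar\theta$. There is a procedure with at most $D\le(\log T)^C$ operations, each a basic step of size $h$ or a query of angle $\theta$, that maps any $y$ to $(x,g)$ with
\begin{equation}\label{eq:clean}
x=y-hg,\qquad\|g-\nabla f(x)\|\le(\sin\theta+\zeta)\|g\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_*=\cos^2\theta$ and $s=\delta_0/32$. Suppose we have an $(h,\delta,4)$-step with $\delta_0\le\delta\le\delta_*$. By Lemma~\ref{lem:fb}, eight calls give an $(h,\delta,18)$-step. Let it return $(x,g)$ with mismatch $r$. Query $g_*$ at $x$, and put $u=g_*-g$ and $g^+=g+su$. The new mismatch is $r^+=r+su$. Since $Q$ is affine in its first argument, \eqref{eq:Q} and \eqref{eq:oracle} give
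\begin{align*}
Q(g^+,\nabla f(x))&\ge(1-s)\big(\delta\|g\|^2+18\|r\|^2\big)+s\delta_*\|g_*\|^2\\
&\ge\delta\|g^+\|^2+\Big[s(\delta_*-\delta)\|g_*\|^2+\tfrac{s\delta_0}4\|u\|^2\Big]+\Big[8\|r\|^2+\tfrac{s\delta_0}4\|u\|^2\Big].
\end{align*}
Here we used $(1-s)\|g\|^2+s\|g_*\|^2=\|g^+\|^2+s(1-s)\|u\|^2$. Since $\|g^+\|^2\le2\|g_*\|^2+2\|u\|^2$, the first bracket is at least $\frac{s\delta_0}8(\delta_*-\delta)\|g^+\|^2$. The second equals $8\|r\|^2+8s^2\|u\|^2\ge4\|r^+\|^2$.

Thus eight calls and one query shrink $\delta_*-\delta$ by the factor $1-\delta_0^2/256$ and keep $\Lambda=4$. After $C\log(1/\zeta)$ nested rounds we have $\delta\ge\delta_*-\zeta^2/16$. Now use Lemma~\ref{lem:fb} to raise $\Lambda$ to at least $(8/\zeta)^2$. The total number of operations is at most $\zeta^{-C}$. The output satisfies $\|g-\nabla f(x)\|\le(\sin\theta+\zeta/4)\|g\|$ and $\|r\|\le\zeta\|g\|/8$. Replacing $g$ by $g-r$ gives \eqref{eq:clean}.
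\end{proof}

\begin{lemma}[Fractional momentum]\label{lem:mom}
Let $p=\pi/(\pi-\theta)$. There is an integer $n_0\le(\log T)^C$ with the following property. If $n_0\le n\le T$ and $hL\le(T+1)^2$, then $n$ calls satisfying \eqref{eq:clean} give a basic step of size $Hh$. The factor $H$ does not depend on $h$, and $H\ge n^{2/p}/(\log T)^C$.
\end{lemma}

\begin{proof}
Put $\alpha=\sin\theta$ and $\alpha_1=\alpha+3\zeta\le\bar\alpha$. For a large constant $C_1=C_1(\bar\theta)$, set
\[
\beta=2-\tfrac2\pi\arcsin\alpha_1,\quad \tau=1-\frac{C_1\log T}n,\quad \nu=\frac{\zeta^2}{20},\quad \rho=1-\frac{1-\tau}\nu,\quad H=(1-\rho)^{-\beta}.
\]
Choose $n_0$ so that $\rho\ge1/2$. Since $\beta\ge2/p-C\zeta$, the lower bound on $H$ holds. Also $H\le T^2$, and the coefficients \eqref{eq:b} satisfy
\begin{equation}\label{eq:chi}
\chi:=H^{-1}\sum_jb_j\tau^{-j}=\Big(\frac{1-\rho}{1-\rho/\tau}\Big)^\beta\le(1-\nu)^{-2}\le2 .
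\end{equation}

Set $(x_t,g_t)=(y,0)$ for $t\le0$. For $t=1,\dots,n$, obtain $(x_t,g_t)$ from a call with center $y-h\sum_{j\ge1}b_jg_{t-j}$. Give each index $t\le n$ the probability weight $(1-\tau)\tau^{n-t}$. A bar denotes the weighted mean, and $\|\cdot\|_\tau$ the weighted $\ell^2$ norm. We return $(\bar x,\bar g)$.

\emph{The error sequence.} The shift $(Zg)_t=g_{t-1}$ has norm at most $\tau^{-1/2}<1/\rho$. Put $K=(I-\rho Z)^{-\beta}$, so that $\|K\|\le\chi H\le2T^2$ and $x=y-hKg$. With $e_t=g_t-\nabla f(x_t)$ and the constant sequence $v=\nabla f(y)$,
\begin{equation}\label{eq:loop}
(I+hAK)g=v+e,\qquad\|e\|_\tau\le(\alpha+\zeta)\|g\|_\tau+\tau^{n/2}\|v\| .
\end{equation}
Since $\tau^{n/2}\le T^{-C_1/2}\le1/2$, these relations imply $\|v\|\le CT^4\|g\|_\tau$. For large $C_1$ we conclude that $\|e\|_\tau\le(\alpha+2\zeta)\|g\|_\tau$.

\emph{Fluctuations use up the error budget.} For $|z|<1$, the argument of $(1-z)^{-\beta}$ is less than $\pi-\arcsin\alpha_1$ in absolute value. Hence $|1+\lambda(1-z)^{-\beta}|\ge\alpha_1$ for all $\lambda\ge0$. Von Neumann's inequality bounds an analytic function of a strict contraction by its supremum on the unit disc. Applied to $\rho Z$ on each eigenspace of $A$, it gives $\|(I+hAK)^{-1}\|\le1/\alpha_1$.

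This inverse maps constant sequences to constant sequences. By \eqref{eq:loop}, $g$ therefore differs from a constant by $(I+hAK)^{-1}(e-\bar e)$. So $\|g-\bar g\|_\tau\le\|e-\bar e\|_\tau/\alpha_1$, and
\begin{align}
\|\bar e\|^2=\|e\|_\tau^2-\|e-\bar e\|_\tau^2
&\le(\alpha+2\zeta)^2\big(\|\bar g\|^2+\|g-\bar g\|_\tau^2\big)-\alpha_1^2\|g-\bar g\|_\tau^2\nonumber\\
&\le\bar\alpha^2\|\bar g\|^2-\zeta^2\|g-\bar g\|_\tau^2 .\label{eq:dc}
\end{align}
Since $f$ is quadratic, $\bar e=\bar g-\nabla f(\bar x)$.

\emph{The mismatch.} Let $g'=g-\bar g$. The mismatch at size $Hh$ is $r=-H^{-1}\sum_jb_j\overline{Z^jg'}$. Because $g'$ has mean zero,
\[
\overline{Z^jg'}=-\tau^{-j}\sum_{n-j<t\le n}(1-\tau)\tau^{n-t}g'_t,\qquad\text{so}\qquad
\|\overline{Z^jg'}\|\le\tau^{-j}\sqrt{1-\tau^j}\,\|g'\|_\tau .
\]
The Cauchy--Schwarz inequality and \eqref{eq:chi} give $\|r\|^2\le\chi(\chi-1)\|g'\|_\tau^2\le5\nu\|g'\|_\tau^2$. Thus $4\|r\|^2\le\zeta^2\|g'\|_\tau^2$. Adding this to \eqref{eq:dc} proves \eqref{eq:step} with $\delta=\delta_0$ and $\Lambda=4$.
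\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We claim that, for a suitable $G=(\log T)^C$, every nonempty block of value $W$ and height at most $j$ supplies a basic step of every size $h\le c_0W^2/(LG^j)$. We use induction on $j$, with $T$ fixed.

Rank the sub-block values as $W_{(1)}\ge W_{(2)}\ge\cdots$, and let $N$ maximize $NW_{(N)}^p$. Summing $W_{(i)}^p\le NW_{(N)}^p/i$ over $i$ gives
\begin{equation}\label{eq:weak}
N^{2/p}W_{(N)}^2\ge W^2/(C\log T)^2 .
\end{equation}
Put $h_0=c_0W_{(N)}^2/(LG^{j-1})$. Each of the $N$ best sub-blocks that is nonempty supplies a basic step of any size up to $h_0$. If one of them is empty, then $h_0\le c_0/L$, and a root step supplies it instead.

If $N\le n_0D$, use a single such step. By \eqref{eq:weak}, this proves the claim for large $G$.

Otherwise pair each selected sub-block with the root step that follows it. There are at least $N-1$ disjoint pairs, ordered in time. Each pair can perform either kind of operation in Lemma~\ref{lem:up}. They therefore provide $n=\lfloor(N-1)/D\rfloor\ge n_0$ calls satisfying \eqref{eq:clean}. Lemma~\ref{lem:mom} gives a basic step of any size up to $Hh_0$, where $H\ge N^{2/p}/(\log T)^C$. With \eqref{eq:weak}, the claim follows.

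Apply the step of the whole schedule at $y=x_0$, with $h=c_0W^2/(LG^k)$. Output its point $x$, and let $v=\nabla f(x)$. By \eqref{eq:Q},
\[
\ip v{g-r}\ge\tfrac12\|v\|^2+2\|r\|^2-\|v\|\|r\|\ge\tfrac38\|v\|^2 .
\]
Since $x=x_0-h(g-r)$, convexity gives
\[
f(x)-f^\star\le\ip v{x-x^\star}\le R\|v\|-\frac{3h}8\|v\|^2\le\frac{2R^2}{3h}. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

We first show that one run of \eqref{eq:run} acts as a long proximal step.

\begin{lemma}[One persistent outage]\label{lem:run}
Let $f$ be convex and $L$-smooth, and let $\|M-I\|\le\sin\theta$ with $\theta\le\bar\theta$. There is an integer $m_0=m_0(\bar\theta)$ such that for $m\ge m_0$ the recursion \eqref{eq:run}, with $g_t=M\nabla f(x_t)$ and any center $y$, satisfies
\[
\ip{\nabla f(x_m)}{y-x_m}\ge\frac{\lambda_m}2\|\nabla f(x_m)\|^2,\qquad
\lambda_m\ge\frac{m^{2-2\theta/\pi}}{CL\log^3m}.
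\]
The number $\lambda_m$ and the parameters of the recursion depend only on $m$, $\theta$ and $L$.
\end{lemma}

\begin{proof}
Put $\alpha=\sin\theta$ and $\zeta=1/\log m$, and choose
\[
\beta=2-\frac{2(\theta+\zeta)}\pi,\qquad \eta=\frac{(1-\alpha)\sin\zeta}{8L},\qquad \sigma=1-\frac{6\log m}m,\qquad \rho=\sigma^2 .
\]
Let $h=\eta\sum_{j\ge1}b_j=\eta((1-\rho)^{-\beta}-1)$ and $\lambda_m=(1-\alpha)h$. For large $m_0$ we have $1<\beta<2$, $\sigma>0$ and $hL\ge1$, and $\lambda_m$ obeys the stated bound.

\emph{The fixed point.} The map $x\mapsto\nabla f(x)+M^{-1}(x-y)/h$ is continuous and strongly monotone, so it has a zero $x^\circ$. With $v^\circ=\nabla f(x^\circ)$, we have $y-x^\circ=hMv^\circ$. Put $\xi_t=x_t-x^\circ$ and $u_t=\nabla f(x_t)-v^\circ$. Then
\[
\xi_t=-\eta\sum_{j=1}^tb_jMu_{t-j}+\eta\Big(\sum_{j>t}b_j\Big)Mv^\circ .
\]
For $0\le t\le m$ let $X_t=\sigma^{-t}\xi_t$ and $U_t=\sigma^{-t}u_t$. Let $Z$ be the shift with zero initial value, and use the ordinary $\ell^2$ norm. We obtain
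\begin{equation}\label{eq:X}
X=-\eta\big((I-\sigma Z)^{-\beta}-I\big)MU+B,\qquad\|B\|\le4\eta m^3\|v^\circ\| .
\end{equation}
The bound on $B$ follows from $\sigma^{-t}\sum_{j>t}b_j\le(1-\sigma)^{-\beta}\le m^2$.

\emph{Convexity.} Define
\[
\psi_t=f(x_t)-f(x^\circ)-\ip{v^\circ}{\xi_t}-\frac{\|u_t\|^2}{2L},\qquad d_t=\xi_t-\frac{u_t}L,\qquad \psi_{-1}=0,\quad d_{-1}=0 .
\]
Smooth convex functions satisfy $f(x')\ge f(x)+\ip{\nabla f(x)}{x'-x}+\|\nabla f(x')-\nabla f(x)\|^2/(2L)$. This gives $\psi_t\ge0$, $\ip{u_t}{d_t}\ge\psi_t$ and $\ip{u_t}{d_t-d_{t-1}}\ge\psi_t-\psi_{t-1}$. Hence $\ip{u_t}{d_t-\rho d_{t-1}}\ge\psi_t-\rho\psi_{t-1}$. Summing with weights $\rho^{-t}$ gives $\ip U{(I-\sigma Z)(X-U/L)}\ge0$. By \eqref{eq:X},
\begin{equation}\label{eq:iqc}
\ip U{F(Z)U}\le2\|U\|\|B\|,\qquad F(z)=\eta(s^{1-\beta}-s)M+\frac sLI,\quad s=1-\sigma z .
\end{equation}

\emph{The phase estimate.} Let $|z|=1$, let $w$ be a complex unit vector, and put $\mu=w^*Mw$. Then $|\mu-1|\le\alpha$, so $|\arg\mu|\le\theta$ and $1-\alpha\le|\mu|\le2$. Also $|s|\le2$ and $\operatorname{Re}s\ge|s|^2/2>0$. It follows that
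\[
|\arg(\mu s^{1-\beta})|\le\theta+(\beta-1)\pi/2=\pi/2-\zeta .
\]
Consequently
\[
\operatorname{Re}w^*F(z)w\ge\frac{\eta(1-\alpha)\sin\zeta}2-2\eta|s|+\frac{|s|^2}{2L}\ge4\eta^2L-2\eta^2L=2\eta^2L .
\]

\emph{Conclusion.} Extend $U$ by zeros. Parseval's identity and \eqref{eq:iqc} give $\|U\|\le\|B\|/(\eta^2L)$. By \eqref{eq:X},
\[
\|X\|\le2\eta m^2\|U\|+\|B\|\le12m^5\|v^\circ\|/L .
\]
Since $\sigma^m\le m^{-6}$, we get $\|\xi_m\|\le12\|v^\circ\|/(Lm)$ and $\|u_m\|\le12\|v^\circ\|/m$. Therefore
\[
\ip{\nabla f(x_m)}{y-x_m}=\ip{v^\circ+u_m}{hMv^\circ-\xi_m}\ge h\Big(1-\alpha-\frac Cm\Big)\|v^\circ\|^2 .
\]
For large $m_0$, this is at least $\frac{\lambda_m}2\|\nabla f(x_m)\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The outer argument is that of \cite{ms}. Consider one round of Algorithm~\ref{alg:online}, and write $a=a(\lambda)$, $y=y(\lambda)$, $S^+=S+a$ and $v=\nab f(x)$. We have
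\[
\ip v{y-x}+f(x)-f(x^+)\ge\frac\lambda2\|v\|^2 .
\]
This follows from Lemma~\ref{lem:run} if a run finished, and from $L$-smoothness otherwise. By convexity and $S^+y=S\bar x+az$,
\begin{align*}
S^+(f(x^+)-f^\star)-S(f(\bar x)-f^\star)
&\le S^+\big(f(x^+)-f(x)+\ip v{x-y}\big)+a\ip v{z-x^\star}\\
&\le-\frac{a^2}2\|v\|^2+a\ip v{z-x^\star}\\
&=\tfrac12\|z-x^\star\|^2-\tfrac12\|z-av-x^\star\|^2 .
\end{align*}
So $S(f(\bar x)-f^\star)+\frac12\|z-x^\star\|^2$ never increases. Its initial value is at most $R^2$. If a run finished in the final outage, we apply the same inequality to that run. There $v$ is needed only in the analysis. Thus $f(\hat x)-f^\star\le R^2/S$ for the final value of $S$.

In each round, $\sqrt{S^+}-\sqrt S\ge a/(2\sqrt{S^+})=\sqrt\lambda/2$. If $m_i\ge m_0$, the last finished run in outage $i$ has length more than $m_i/4$. If $m_i<m_0$, then $\lambda=1/L$. In either case,
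\[
\sqrt\lambda\ge\frac{(1+m_i)^{1-\theta^{(i)}/\pi}}{C\sqrt L\,\log^{3/2}(2+m_i)} .
\]
If the final outage is shorter than $m_0$, the initial value $\sqrt S=L^{-1/2}$ accounts for its term. Summing over the outages and using \eqref{eq:Wout} gives
\[
\sqrt S\ge\frac{W}{C\sqrt L\,\log^{3/2}(2+\max_im_i)},
\]
which proves the theorem.
\end{proof}

\end{document}
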